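\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[letterpaper,margin=1.4in]{geometry}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defi}{Definition}

\newcommand{\act}{\mathcal A}
\newcommand{\obs}{\mathcal O}

\begin{document}

\title{Identifiability of Nested Effects Models\\ by Counting Columns}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Nested Effects Model (NEM) explains the outcome of a gene
perturbation screen by a directed graph on the perturbations and an
assignment of observables to its vertices. The identifiability
theorem of Tresch and Markowetz says that the model determines these
two parameters up to the reversal of disjoint cycles.

We revisit the theorem in three steps. First, we point out that it
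needs an assumption missing from its statement: every perturbation
must have an observable assigned to it. Second, we give a proof of a
few lines, based on counting columns, of a necessary and sufficient
condition that also covers perturbations without observables. Third,
we show that the missing assumption cannot be weakened.
\end{abstract}

\section{Introduction}

When a gene in a signalling pathway is silenced, the activity of the
other pathway members is often hidden from the experimenter. What can
be measured are consequences further downstream, such as changes in
gene expression. Nested Effects Models
\citep{markowetz05,markowetz07} were designed to recover the pathway
from measurements of this kind. Their output can only be interpreted
if one knows which pathways predict the same effects.

\paragraph{Identifiability up to reversals}
\citet{tresch08} extended NEMs from transitively closed graphs to
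arbitrary directed graphs, and found that reversing a cycle can be
compensated by reassigning observables. Their main theoretical result
(Theorem~3; we refer to the arXiv version) states that there is no
other ambiguity, provided that different vertices have different
parents. The only proof we know of is the original one. It compares
the two partitions of the observables induced by two parametrizations,
extracts a permutation from them, transfers it to the graphs, and then
calculates with permutation matrices.

\paragraph{Related work on equivalent graphs}
Cycle reversals also occur in linear structural equation models, both
Gaussian \citep{ghassami20} and non-Gaussian
\citep{lacerda08,sharifian25}. In the non-Gaussian case, independent
component analysis supplies a permutation, whose cycles are then
recognized as cycles of the graph. For NEMs, \citet{wang14} observe
that a single observable responding to both of two perturbations does
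not orient the edge between them. Ambiguities of this second kind are
not reversals, and they limit the scope of the identifiability
theorem.

\paragraph{Overview of this paper}
Section~\ref{sec:def} rewrites a NEM as a composition of two maps.
Section~\ref{sec:ident} gives a counterexample to the theorem as
printed, followed by a statement that contains every case in which the
printed one is true. Section~\ref{sec:disc} compares our argument with
the original and says which ideas are borrowed. Apart from the
pigeonhole principle, the only fact we use is that a permutation is a
product of disjoint cycles.

\section{Definition of nested effects models}\label{sec:def}

We work in the setting of \citet{tresch08}. Let $\act$ be a set of $n$
\emph{actions} and $\obs$ a finite set of \emph{observables}. An
\emph{actions graph} is a binary $\act\times\act$ matrix $\Gamma$ with
ones on the diagonal; we write $a\to b$ if $\Gamma_{ab}=1$. An
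\emph{assignment} is a map $\theta:\obs\to\act$. Its matrix $\Theta$
has $\Theta_{as}=1$ if $a=\theta(s)$ and $\Theta_{as}=0$ otherwise.

\begin{defi}
The tuple $(\Gamma,\Theta)$ \emph{parametrizes} the nested effects
model $F=\Gamma\Theta$. Two tuples are \emph{observationally
equivalent} if they parametrize the same model. An action is
\emph{silent} if it is not in the image of $\theta$.
\end{defi}

\paragraph{Models as compositions}
We identify a binary column with the set of positions of its ones.
Column $a$ of $\Gamma$ is then the set of \emph{parents}
\[
 p(a)=\{b\in\act : b\to a\},
\]
and the condition on the diagonal reads $a\in p(a)$. Column $s$ of $F$
is $p(\theta(s))$. Denoting composition by juxtaposition, we therefore
write $(p,\theta)$ for $(\Gamma,\Theta)$, and observational
equivalence becomes
\begin{equation}\label{eq:equiv}
 p\,\theta=p'\theta' .
\end{equation}
Distinct actions have distinct parents exactly when $p$ is injective.

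\begin{defi}\label{def:rev}
Let $a_1\to\dots\to a_k\to a_1$ be a cycle through $k\ge2$ distinct
actions of $\Gamma$, and let $\pi$ be the cyclic permutation
$(a_1\,\dots\,a_k)$. The \emph{reversal} along this cycle replaces
\begin{equation}\label{eq:rev}
 (p,\theta)\qquad\text{by}\qquad(p\,\pi,\ \pi^{-1}\theta).
\end{equation}
Reversals are \emph{disjoint} if their cycles share no action. A
sequence of reversals may be empty.
\end{defi}

The new tuple is again a parametrization, because $a\in p(\pi(a))$
holds on the cycle by its edges and off the cycle by the diagonal.
Tresch and Markowetz write it as $(\Gamma S^{-1},S\Theta)$, where $S$
is the permutation matrix with $S^{-1}e_a=e_{\pi(a)}$. This is the
same operation as (\ref{eq:rev}).

\section{Model identifiability}\label{sec:ident}

We state the results here and prove them in the appendix. Theorem~3 of
\citet{tresch08} makes the following claim: if $p$ and $p'$ are both
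injective, then observational equivalence is the same as
convertibility by a sequence of disjoint reversals.

\paragraph{A counterexample}
Read literally, the claim is false. Take two actions, one observable,
and
\[
 \Gamma=\begin{pmatrix}1&0\\0&1\end{pmatrix},\qquad
 \Gamma'=\begin{pmatrix}1&1\\0&1\end{pmatrix},\qquad
 \Theta=\Theta'=\begin{pmatrix}1\\0\end{pmatrix}.
\]
Each graph has distinct columns, and $\Gamma\Theta=\Gamma'\Theta'$.
Yet the graphs differ, and neither has a cycle to reverse. The reason
is that the second action is silent, so its parents leave no trace in
$F$. The original proof deduces equal parents from a shared
observable, and thereby tacitly assumes that no action is silent.

The following theorem gives the intended result, and also says exactly
what happens when there are silent actions.

\begin{thm}\label{thm:main}
Let $(\Gamma,\Theta)$ and $(\Gamma',\Theta')$ be parametrizations, and
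suppose that $\Gamma$ has distinct columns. They can be converted into
each other by a sequence of disjoint reversals if and only if
\begin{itemize}
\item[(i)] they are observationally equivalent, and
\item[(ii)] for each silent action $a$ of $\Theta$, the column $p(a)$
occurs in $\Gamma'$.
\end{itemize}
In particular, if $\Theta$ has no silent action, then convertibility
by disjoint reversals is the same as observational equivalence.
\end{thm}

Nothing is assumed about $\Gamma'$ or $\Theta'$. Since (ii) is
necessary, the theorem covers every pair for which the printed claim
holds. One might still hope that (ii) follows from (i) for some
parametrizations with silent actions. Apart from the trivial case of a
single action, it never does.

\begin{prop}\label{prop:sharp}
Let $n\ge2$, let $\Gamma$ have distinct columns, and let $\Theta$ have
a silent action. Then some observationally equivalent tuple
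$(\Gamma',\Theta')$, in which $\Gamma'$ also has distinct columns,
cannot be reached from $(\Gamma,\Theta)$ by reversals.
\end{prop}

\paragraph{Recovery from data}
The map $p\,\theta$ takes $n$ different values exactly when $p$ is
injective and $\theta$ is surjective. The assumptions of the last
sentence of Theorem~\ref{thm:main} can thus be checked on the model
itself: $F$ must have $n$ distinct columns.

Now let $R_{sa}$ be the log likelihood ratio of an effect against no
effect of action $a$ on observable $s$. For independent measurements,
the log likelihood of a binary matrix $G$ of predicted effects is, up
to a constant,
\[
 \ell(G)=\sum_{a\in\act}\sum_{s\in\obs}G_{as}R_{sa}.
\]

\begin{cor}\label{cor:ml}
Let $F=\Gamma\Theta$ have $n$ distinct columns. Suppose that
$R_{sa}>0$ where $F_{as}=1$, and $R_{sa}<0$ where $F_{as}=0$. Then the
tuples of maximum likelihood are exactly those obtained from
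$(\Gamma,\Theta)$ by a sequence of disjoint reversals.
\end{cor}

This is the conclusion that Tresch and Markowetz draw from their
Theorems~1 and~3 together. We have spelled out the sign condition
where $F_{as}=0$, which their proof uses in non-strict form.
Strictness excludes ties.

\section{Discussion}\label{sec:disc}

The identifiability of NEMs rests on one count: if $F$ shows $n$
different columns, then a graph on $n$ actions that explains $F$ has
no room for any others.

\paragraph{What has been simplified}
The original proof finds the permutation on the side of the
observables. For this it has to show that blocks of the two partitions
which meet must coincide, using the hypothesis on each graph in turn.
We find the permutation on the side of the graphs, where the count
gives it at once, and the relation between the assignments follows by
cancelling an injective map. The comparison of partitions, the matrix
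calculations and the hypothesis on $\Gamma'$ all disappear. Silent
actions need no separate argument.

\paragraph{What is borrowed}
The notion of a reversal, the intended theorem and the formula for the
columns of $F$ are due to \citet{tresch08}. So is the idea of our last
step, which reads the cycles of the permutation off the diagonal. That
step has counterparts in \citet[proof of Theorem~4]{lacerda08} and
\citet[Proposition~A.4]{sharifian25}. The count is the elementary
reason why a clustering with distinct centres and no empty cluster is
unique up to relabelling, and we claim no novelty for it as a
technique. Corollary~\ref{cor:ml} uses the entrywise maximization of
Tresch and Markowetz, and the last case in the proof of
Proposition~\ref{prop:sharp} is the ambiguity noted by \citet{wang14}.

\section*{Appendix: Proofs of Theorems}

\paragraph{Theorem~\ref{thm:main}}
\emph{For injective $p$, the tuples $(p,\theta)$ and $(p',\theta')$
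can be converted into each other by disjoint reversals if and only if
(i) $p\,\theta=p'\theta'$ and (ii) $p(a)$ is a column of $\Gamma'$ for
each $a\notin\theta(\obs)$.}

\begin{proof}
``$\Rightarrow$'': By (\ref{eq:rev}), a reversal changes neither the
composition $p\,\theta$ nor the set of columns of the graph.

``$\Leftarrow$'': Every column $p(a)$ of $\Gamma$ occurs in $\Gamma'$:
it equals $p'(\theta'(s))$ if $a=\theta(s)$, and otherwise (ii)
applies. These $n$ columns are distinct and $\Gamma'$ has only $n$
columns, so $p'=p\,\pi$ for a permutation $\pi$ of $\act$. Cancelling
the injective map $p$ in $p\,\theta=p'\theta'=p\,\pi\theta'$ gives
\begin{equation}\label{eq:perm}
 (p',\theta')=(p\,\pi,\ \pi^{-1}\theta).
\end{equation}

For every $a$ we have $a\in p'(a)=p(\pi(a))$, that is, $a\to\pi(a)$ in
$\Gamma$. Hence the nontrivial cycles of $\pi$ are disjoint cycles of
$\Gamma$. Reversing one of them changes only the parents of its own
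actions, so the others remain cycles. Reversing them all in turn
yields (\ref{eq:perm}). For the way back, apply the same reasoning to
$(p,\theta)=(p'\pi^{-1},\pi\theta')$.
\end{proof}

\paragraph{Proposition~\ref{prop:sharp}}
\emph{If $n\ge2$, $p$ is injective and an action $a$ is silent, then
some equivalent tuple with injective $p'$ cannot be reached by
reversals.}

\begin{proof}
Reversals preserve the set of columns, so it is enough to find an
equivalent tuple with distinct columns in which this set is different.

For $n\ge3$, there are $2^{n-1}>n$ subsets of $\act$ containing $a$.
One of them is not a column of $\Gamma$. Take it as $p'(a)$ and change
nothing else. The columns remain distinct, and (\ref{eq:equiv}) holds
because $a$ is silent.

For $\act=\{a,b\}$, all observables are assigned to $b$. If
$p(b)=\{b\}$, switch $p(a)$ between $\{a\}$ and $\{a,b\}$ and change
nothing else. If $p(b)=\{a,b\}$, then $p(a)=\{a\}$; put
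$p'(a)=\{a,b\}$ and $p'(b)=\{b\}$, and assign all observables to $a$.
In both cases $p'$ is injective, (\ref{eq:equiv}) holds, and $\{a\}$
is a column of exactly one of the two graphs.
\end{proof}

\paragraph{Corollary~\ref{cor:ml}}
\emph{If $F=\Gamma\Theta$ has $n$ distinct columns and $R$ satisfies
the sign conditions, then the tuples of maximum likelihood are those
obtained from $(\Gamma,\Theta)$ by disjoint reversals.}

\begin{proof}
For a binary matrix $G\ne F$, the sign conditions give
\[
 \ell(F)-\ell(G)=\sum_{(a,s):\,G_{as}\ne F_{as}}|R_{sa}|>0 .
\]
The maximizing tuples are therefore the parametrizations of $F$. Since
$p$ is injective and no action is silent, Theorem~\ref{thm:main}
applies.
\end{proof}

\end{document}
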